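# Differentiability of Expectations for Recursive Arithmetic Probabilistic Programs with Light-Tailed Running Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based inference differentiates the expected value of a probabilistic program. For programs with recursion and arbitrary branching, existing general theorems describe only the integrand, and the expectation can be nowhere differentiable. We show that the running time controls this failure. Consider a higher-order, recursive language with real arithmetic, square roots, comparisons, scoring, and uniform, normal and exponential sampling. Suppose a program's weighted result has a locally bounded moment of order $p>1$. There is a constant $C$, depending only on $p$, such that the expectation is differentiable at almost every parameter where the probability of running for more than $n$ steps is $O(C^{-n})$. Larger constants give Taylor expansions of any prescribed order. The primitives $\exp$ and $\log$ are allowed if the square of the number of their calls is added to the running time. Examples show that the tail condition is optimal up to the value of $C$, and that $p=1$ does not suffice. Under a tail condition of the same form and a second-moment bound, a single program transformation gives unbiased gradients almost everywhere, in finite expected time. The main tool is a singly exponential bound, valid off a small set of parameters, on the derivatives of integrals of straight-line programs.

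## 1 Introduction

Variational inference, policy optimization and the calibration of simulators all differentiate a function $F(\theta)=\mathbb E_\theta[R]$, where $R$ is the result of a probabilistic program. A single run of such a program is well understood. If the primitives are piecewise analytic under analytic partition (PAP; Lee et al., 2020), then the result is a PAP function of the parameters and samples wherever it is defined, even with recursion and higher-order functions (Lew et al., 2021; Huot et al., 2023). Averaging destroys this structure. Lew et al. (2021) end by observing that expectation is not a map of their $\omega$PAP category, and they leave open when an expectation is differentiable.

This paper gives a criterion for programs over the usual arithmetic primitives. Apart from a moment bound, it mentions only how long the program runs. It answers the following questions.

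- **Does a program that halts quickly have a differentiable expectation?** Yes, at almost every parameter where the running time has an exponential tail of large enough base, provided some moment of order $p>1$ is locally bounded (Theorem 1). The base does not depend on the program, its real constants, or the number of parameters. Tests may mix parameters and samples in any way. We assume no continuity, no transversality and no bound on a derivative.

- **Would finite expected running time be enough?** No. Even an exponential tail is insufficient if its base is too small, and the required base tends to infinity with the order of differentiation (Proposition 1).

- **Can the gradient be estimated without bias?** Yes, at almost every parameter with a light enough tail, if the second moment is locally bounded. For each $q<2$ there is an estimator with finite expected running time and finite $q$-th moment (Theorem 2).

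The proof compares $F$ with the contribution of the runs that halt within $n$ steps. That contribution is an integral of a discontinuous function of up to $n$ samples. We show that its derivatives of any fixed order are at most *singly* exponential in $n$, outside a small set of parameters (Proposition 2). An exponential tail can absorb this growth. Section 2 fixes the language and describes the obstacles. Section 3 proves the estimate and Theorem 1. Section 4 treats gradient estimation, simulation and inference.

**Related work.** Table 1 lists the closest results. Mak et al. (2021) and Huot et al. (2023) prove almost-everywhere differentiability of trace densities, before integration. Comte et al. (2000) and Cluckers and Miller (2011) describe integrals of subanalytic functions. Their theorems cover loop-free arithmetic programs with uniform samples, but they are qualitative and cannot be summed over unboundedly long runs.

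Unbiased estimators for discontinuous integrands are known when there are finitely many boundaries of a restricted form (Lee et al., 2018; Bangaru et al., 2021; Michel et al., 2024). Other approaches assume a domination condition (Lew et al., 2023; Forré, 2026), impose structure that makes sample paths continuous (Glasserman, 1991), or smooth the program (Khajwal et al., 2023; Randone et al., 2026).

| Work | Branching on parameters | Unbounded recursion | Object differentiated | Main hypothesis |
|---|---|---|---|---|
| Mak et al.; Huot et al. | yes | yes | trace density | almost-sure termination |
| Comte et al.; Cluckers and Miller | yes | no | integral | subanalytic integrand |
| Lee et al. (2018) | affine boundaries | no | expectation | smooth pieces |
| Lew et al. (2023) | restricted by types | no | expectation | domination |
| This paper | yes | yes | expectation | listed primitives, light tail, a moment |

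*Table 1: Differentiability results for probabilistic programs.*

Several ingredients of our proof are classical. Using one variable per operation to count connected components is due to Ben-Or (1983), and differentiating at a constant-factor cost in size goes back to Baur and Strassen (1983). Lemma 3 is a quantitative Sard statement in the tradition of Yomdin (1983). It uses the talweg method of D'Acunto and Kurdyka (2006), which Daniilidis and Drusvyatskiy (2017) applied to moving sets. Deducing almost-everywhere differentiability from fast approximation by simple functions follows Gonchar (1955). The debiasing step is that of McLeish (2011) and Rhee and Glynn (2015).

## 2 Background: programs, expectations and cost

### 2.1 A higher-order, recursive probabilistic language

We use a direct-style version of the language of Lew et al. (2021), with a fixed list of primitives. Types are $\tau::=\mathbb R\mid\tau_1\times\tau_2\mid\tau_1\to\tau_2$, and terms are

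$$e::=x\mid c\mid e_1\,e_2\mid\lambda x.e\mid\mu f.\lambda x.e\mid\mathtt{if}\,(e_1>0)\,e_2\,e_3\mid\mathbf{sample}_{\mathcal D}\mid\mathbf{score}(e).$$

The constants $c$ are all real numbers, pairing, projections, and the operations

$$+,\quad -,\quad\times,\quad 1/x,\quad\sqrt{|x|},\quad\exp x,\quad\log|x|.$$

We make these total by setting $1/0=\log|0|=0$. The term $\mathbf{sample}_{\mathcal D}$ draws a fresh sample from the standard uniform, normal or exponential distribution $\mathcal D$. The term $\mathbf{score}(w)$ multiplies the weight of the run, initially 1, by $w$ and returns $w$. Evaluation is call-by-value.

A *program* is a term of type $\mathbb R$ with free real variables $\theta=(\theta_1,\dots,\theta_d)$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation over its samples. Scores do not alter $\mathbb P_\theta$.

**Definition.** The *weighted result* $R$ of a halting run is its weight times its value. Its *cost* is

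$$T=(\text{number of reduction steps})+(\text{number of calls to }\exp\text{ and }\log)^2 .$$

A diverging run has $R=0$ and $T=\infty$. The *expectation* of the program is $F(\theta)=\mathbb E_\theta[R]$.

For a program without $\exp$ and $\log$, the cost is the running time. Drawing a normal or exponential sample is a single step.

For $h\in\mathbb R^d$, $|h|$ denotes the maximum norm. For a set $S$, $|S|$ denotes its outer Lebesgue measure.

**Definition.** A function $F$ has an *expansion of order $k$* at $\theta$ if $F(\theta+h)=P(h)+O(|h|^{k+1})$ as $h\to0$, for some polynomial $P$ of degree at most $k$.

An expansion of order $k\ge1$ implies Fréchet differentiability at $\theta$.

### 2.2 Challenges: oscillation and infinitely many boundaries

Four examples limit what can be proved. The first three are forms of the Weierstrass function. All four are verified in Appendix A.1.

**Proposition 1.** Let $\theta$ range over $(-1,1)$. The tail bounds below are uniform in $\theta$.

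1. There is $b>1$ such that, for each $k\ge1$, some program has $|R|\le1$ and $\mathbb P_\theta(T>n)=O(b^{-kn})$, while $F$ has an expansion of order $k$ nowhere. For $k=1$, this $F$ is nowhere differentiable.
2. Some program has $\mathbb E_\theta|R|\le1$ and a tail lighter than every exponential, while $F$ is nowhere differentiable.
3. If arbitrary PAP primitives are allowed, some program with bounded result and bounded running time has a nowhere differentiable expectation.
4. Some program has $|R|\le1$ and a tail lighter than every exponential, while $F$ is discontinuous on a dense subset of $(0,1)$.

By the last item, the expectations we study need not be PAP, and the exceptional set in Theorem 1 can be dense.

A natural strategy is to fix the samples, differentiate, and add a correction for each branch boundary. It breaks down even for very light tails. Draw a uniform sample $u$, count the integers $j\ge1$ with $|\theta-u|<2^{-2^j}$ by repeated squaring, and return the parity of the count. The tail is doubly exponential, and $F$ is constant on $[1/4,3/4]$. Yet the result has infinite variation in $\theta$ for every fixed $u$, and the boundary corrections form an infinite series with terms $\pm1$. We therefore integrate over the samples before estimating derivatives.

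## 3 Differentiability from running time

**Theorem 1.** For every $p>1$ and every integer $k\ge1$ there is a constant $C=C(p,k)>1$ with the following property. Take any program of Section 2.1, and any open set $U\subseteq\mathbb R^d$ on which $\mathbb E_\theta|R|^p$ is locally bounded. Then $F$ has an expansion of order $k$ at almost every point of

$$\{\theta\in U:\ \mathbb P_\theta(T>n)=O(C^{-n})\text{ as }n\to\infty\}.$$

If $R$ is bounded, then at almost every such point we also have $\nabla F(\theta)=\lim_{n}\nabla\,\mathbb E_\theta[R\,\mathbf 1_{T\le n}]$.

The tail condition is pointwise. Its implied constant may depend on $\theta$, and we do not assume termination at nearby parameters.

### 3.1 Integrals of straight-line programs

**Definition.** A point $\theta$ is *$(m,\lambda)$-regular* for $V:\mathbb R^d\to\mathbb R$ if there is a polynomial $Q$ of degree less than $m$ with

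$$|V(\theta+h)-Q(h)|\le(\lambda|h|)^m\qquad\text{for all }|h|\le1/\lambda .$$

We write $V\in\mathcal G_m(K)$ if, for every $\lambda>0$, the points of any unit cube that are not $(m,\lambda)$-regular have outer measure at most $K/\lambda$.

These classes have two closure properties.

- **(Sums.)** If $V_1,\dots,V_M\in\mathcal G_m(K)$, then $\sum_iV_i\in\mathcal G_m(M^2K)$. Indeed, a point that is $(m,\lambda)$-regular for every $V_i$ is $(m,M\lambda)$-regular for the sum.

- **(Limits.)** If $V_j\in\mathcal G_m(K)$ are uniformly bounded and converge pointwise to $V$, then $V\in\mathcal G_m(K)$. To see this, suppose $\theta$ is $(m,\lambda)$-regular for infinitely many $V_j$. Their polynomials are uniformly bounded on $|h|\le1/\lambda$, so a subsequence converges, and $\theta$ is $(m,\lambda)$-regular for $V$. Now apply Fatou's lemma to measurable hulls of the exceptional sets.

Each of our three sampling densities is the indicator of an interval times a Schwartz function. Fix these three Schwartz functions once and for all.

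A *gate* is a real constant, an operation of Section 2.1, or $\operatorname{clip}(x)=\max(-1,\min(1,x))$. The indicator $\mathbf 1_{x>0}$ takes a bounded number of gates, since it equals $(\sigma+\sigma^2)/2$ with $\sigma=x\cdot(1/\sqrt{x^2})$.

**Definition.** A *circuit integral of size $n$* is a function

$$V(\theta)=\int_{\mathbb R^n}f(\theta,x)\,\rho_1(x_1)\cdots\rho_n(x_n)\,dx .$$

Here each $\rho_i$ is one of the fixed Schwartz functions, and $f$ is a straight-line program with at most $c_0n$ gates. At most $\sqrt n$ of the gates are $\exp$ or $\log$, and the last gate is clip. The absolute constant $c_0$ is fixed large enough for the construction in Section 3.4.

Call a quantity *moderate* if it is at most $c\,C_1^{\,n}$, where $C_1$ depends only on $m$, and $c$ depends only on $m$ and $d$.

**Proposition 2.** For each $m\ge1$, every circuit integral of size $n$ lies in $\mathcal G_m(K)$ for a moderate $K$.

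The bound does not depend on the real constants in the circuit. We use this at once to remove the discontinuities, and complete the proof in Sections 3.2 and 3.3.

**Passing to a torus.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $t\in\mathbb T^n$ put

$$u(t)=(\cos t_1,\sin t_1,\dots,\cos t_n,\sin t_n).$$

Substitute $x_i=\sin t_i/(1-\cos t_i)$. This adds $O(n)$ gates and makes $f$ a circuit in $(\theta,u)$. Since $\rho_i$ is Schwartz, the measure $\rho_i(x_i)\,dx_i$ becomes $\psi_i(t_i)\,dt_i$ with $\psi_i$ smooth on $\mathbb T$. Extend $\psi_i\,dt_i$ from the unit circle to a smooth 1-form $\eta_i$ on $\mathbb R^2$, with one fixed choice for each distribution.

**Smoothing the gates.** Replace each non-analytic gate as in the following table, with a separate $\varepsilon>0$ for each gate. The last column is used in Section 3.2.

| Gate | Analytic substitute $y$ | Equations |
|---|---|---|
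| $1/x$ | $x/(x^2+\varepsilon)$ | $(x^2+\varepsilon)y=x$ |
| $\sqrt{\lvert x\rvert}$ | $(x^2+\varepsilon)^{1/4}$ | $y^4=x^2+\varepsilon$ |
| $\log\lvert x\rvert$ | $\dfrac{x^2\log(x^2+\varepsilon)}{2(x^2+\varepsilon)}$ | $e^w=x^2+\varepsilon,\ \ 2(x^2+\varepsilon)y=x^2w$ |
| $\operatorname{clip}(x)$ | $(w_+-w_-)/2$, where $w_\pm=\sqrt{(x\pm1)^2+\varepsilon}$ | $w_\pm^2=(x\pm1)^2+\varepsilon,\ \ 2y=w_+-w_-$ |

Each substitute is analytic on $\mathbb R$ and converges to its gate at *every* $x$ as $\varepsilon\to0$. The substitute for clip takes values in $[-1,1]$.

Send the $\varepsilon$'s to zero one at a time, in program order. At each stage the later gates are still continuous, so the circuit converges pointwise. By dominated convergence, $V$ is an iterated, uniformly bounded, pointwise limit of integrals of smoothed circuits. By closure under limits, it suffices to prove Proposition 2 for smoothed circuits, uniformly in the $\varepsilon$'s.

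For a smoothed circuit $f$, define

$$a(\theta,t)=(f(\theta,u(t)),u(t))\in[-1,1]^{2n+1},\qquad\alpha=z_0\,\eta_1\wedge\dots\wedge\eta_n,$$

where $z_0$ is the first coordinate of $\mathbb R^{2n+1}$. Each $a_\theta=a(\theta,\cdot)$ is an immersion of $\mathbb T^n$, and

$$V(\theta)=\int_{\mathbb T^n}a_\theta^*\alpha. \tag{1}$$

### 3.2 Presentations

Put $\Omega=\mathbb R^d\times\mathbb T^n$. We need a measure of complexity for maps on $\Omega$ that grows by only a constant factor when we differentiate (1).

**Definition.** An analytic map $y:\Omega\to\mathbb R^\ell$ is a *presentation of size $s$ and degree $D\ge2$* if it satisfies a system of $\ell$ equations $\Phi(\theta,u(t),y)=0$ such that:

1. the components of $\Phi$ are polynomials of degree at most $D$ in $\theta$, $u$, $y$ and $(e^{y_j})_{j\in I}$, for some index set $I$;
2. $n+\ell+(\#I)^2\le s$;
3. the Jacobian $\Phi_y$ is invertible along the graph of $y$.

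A map is *presented* by $y$ if its coordinates are among those of $y$.

The map $a$ in (1) has a presentation of size $O(n)+d$ and degree 4. Take as variables copies of $\theta$ and $u$, the outputs of all gates, and the auxiliary quantities in the table. In program order, $\Phi_y$ is triangular with nonzero diagonal.

We use Khovanskii's bound (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004, Corollary 3.3) in the following form. Take finitely many polynomials of degree at most $D$ in $\nu$ real variables and the exponentials of $r$ of these variables. Their common zero set in $\mathbb R^\nu$ has at most $2^{r^2+1}(2D)^\nu(2D\nu)^r$ connected components. Since $\nu^r\le r!\,e^\nu\le2^{r^2}e^\nu$, this number is $\exp(O_D(\nu+r^2))$.

**Lemma 1.** Let $y$ be a presentation of size $s$ and degree $D$. Let $\Psi$ be a finite system of polynomials of degree at most $D$ in $\theta,u,y,(e^{y_j})_{j\in I}$ and further variables $w\in\mathbb R^g$. Then the set

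$$\{(\theta,t,w):\Psi(\theta,u(t),y(\theta,t),w)=0\}$$

has at most $\exp(O_D(s+g+d))$ connected components.

*Proof.* Treat $u$ and $y$ as free variables, and let $X$ be the set defined by the $n$ circle equations, $\Phi=0$ and $\Psi=0$. Khovanskii's bound applies to $X$. The set in the statement is homeomorphic to the part of $X$ on which $y=y(\theta,t)$. This part is closed by continuity, and open by the implicit function theorem. So it is a union of components of $X$. ∎

**Definition.** Let $a:\Omega\to\mathbb R^N$ be analytic, with every $a_\theta$ an immersion. Its *normal velocity in direction $i$* is the component $b$ of $\partial_{\theta_i}a$ orthogonal to $\partial_{t_1}a,\dots,\partial_{t_n}a$.

**Lemma 2.** If such an $a$ has a presentation of size $s$ and degree $D$, then for every $\lambda>0$ the map $(a,b/\lambda)$ has a presentation of size $3s$ and degree $D+1$.

*Proof.* Write $a=\pi y$, where $\pi$ selects coordinates. Let $\Phi_t$ be the derivative of $\Phi$ with respect to $t$ through $u(t)$. The entries of $\Phi_t$, $\Phi_y$ and $\Phi_{\theta_i}$ are polynomials of degree at most $D$ in the same quantities as $\Phi$. Consider the following square linear system in $v\in\mathbb R^n$ and $\dot y,\zeta\in\mathbb R^\ell$:

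$$\Phi_y\dot y+\Phi_tv=-\Phi_{\theta_i}/\lambda,\qquad\Phi_y^{\top}\zeta+\pi^{\top}\pi\dot y=0,\qquad\Phi_t^{\top}\zeta=0 .$$

The first equation says that $\dot y=\partial_{\theta_i}y/\lambda+(\partial_ty)v$. The second determines $\zeta$, and the third then reads $(\partial_ta)^{\top}\pi\dot y=0$. The matrix $(\partial_ta)^{\top}\partial_ta$ is invertible, so the system has a unique solution. This solution is analytic on $\Omega$, and $\pi\dot y=b/\lambda$.

Append these variables and equations to the presentation. The new Jacobian is block triangular with invertible diagonal blocks. There are $n+2\ell\le2s$ new variables and no new exponentials. ∎

The next lemma says that a bounded family of low complexity is rarely moving fast. Here $\|\cdot\|$ is the Euclidean norm.

**Lemma 3.** Let $a$ and $b$ be as in Lemma 2, and fix all parameters except $\theta_i$. Let $S$ be the set of $\theta_i\in\mathbb R$ for which

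$$a_\theta(\mathbb T^n)\subseteq[-1,1]^N\qquad\text{and}\qquad\max_t\|b(\theta,t)\|\ge\lambda .$$

Then $|S|\le4NB/\lambda$, where $B=\exp(O_D(s+d))$.

*Proof.* For $\xi\in\mathbb R^{2n}$ put $H=\|b/\lambda\|^2+\langle\xi,u(t)\rangle$. The map $(\theta_i,t,\xi)\mapsto\nabla_tH\in\mathbb R^n$ is a submersion, because its derivative in $\xi$ is onto. By parametric transversality, we can fix $\xi$ such that $|\langle\xi,u(t)\rangle|\le1/4$ for all $t$ and

$$\Gamma=\{(\theta_i,t):\nabla_tH=0\}$$

is a smooth one-dimensional submanifold of $\mathbb R\times\mathbb T^n$.

We first count the points of $\Gamma$ on level sets. Let $(y,\Phi)$ now be the presentation given by Lemma 2, and write $b/\lambda=\pi'y$. Adjoin the solution $\chi$ of $\Phi_y^{\top}\chi=-2\pi'^{\top}\pi'y$. This gives a presentation of size $6s$ and degree $D+2$, in which $\nabla_t\|b/\lambda\|^2=\Phi_t^{\top}\chi$. By Lemma 1, every set $\Gamma\cap\{a_l=z\}$ has at most $B=\exp(O_D(s+d))$ components. A point of this set at which $d(a_l|_\Gamma)\ne0$ is isolated in it, so there are at most $B$ such points. The area formula gives

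$$\int_{\Gamma\cap\{|a_l|\le1\}}|da_l|\le2B\qquad(l=1,\dots,N).$$

Let $\Gamma'$ be the part of $\Gamma$ on which $a\in[-1,1]^N$ and $\|b\|\ge\lambda/2$. If $\theta_i\in S$, a maximizer of $H(\theta_i,\cdot)$ satisfies $\|b/\lambda\|^2\ge1/2$, so it gives a point of $\Gamma'$. Thus the projection of $\Gamma'$ covers $S$.

Along $\Gamma$ we have $da=\partial_{\theta_i}a\,d\theta_i+\partial_ta\,dt$. The normal component of this vector is $b\,d\theta_i$, so $\|da\|\ge\|b\|\,|d\theta_i|$. Therefore

$$|S|\le\int_{\Gamma'}|d\theta_i|\le\frac2\lambda\sum_{l=1}^N\int_{\Gamma'}|da_l|\le\frac{4NB}\lambda .\qquad∎$$

### 3.3 Differentiating the integral

*Proof of Proposition 2.* Start from (1). Fix $\lambda\ge1$ and a unit cube $\Delta\subseteq\mathbb R^d$.

**Step 1: each derivative is an integral of the same kind.** Let $a$ map into $\mathbb R^N$. Since the torus has no boundary, Stokes' theorem gives

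$$\partial_{\theta_i}\int_{\mathbb T^n}a_\theta^*\alpha=\int_{\mathbb T^n}(d\alpha)_a(\partial_{\theta_i}a,\partial_{t_1}a,\dots,\partial_{t_n}a)\,dt .$$

As $d\alpha$ is alternating, we may replace $\partial_{\theta_i}a$ by the normal velocity $b$. On $\mathbb R^{2N}$, with coordinates $(z,w)$, define the $n$-form

$$\alpha^+=\sum_{l=1}^Nw_l\,\iota_{\partial/\partial z_l}\,d\alpha ,$$

and put $a^+=(a,b/\lambda)$. Each $a^+_\theta$ is again an immersion, and

$$\partial_{\theta_i}\int a_\theta^*\alpha=\lambda\int(a^+_\theta)^*\alpha^+ .$$

Fix indices $i_1,\dots,i_m$ and iterate, starting from $a^{(0)}=a$ and $\alpha^{(0)}=\alpha$. Thus $a^{(j)}=(a^{(j-1)},b^{(j)}/\lambda)$, where $b^{(j)}$ is the normal velocity of $a^{(j-1)}$ in direction $i_j$, and $\alpha^{(j)}=(\alpha^{(j-1)})^+$. We obtain

$$\partial_{\theta_{i_m}}\cdots\partial_{\theta_{i_1}}V=\lambda^m\int_{\mathbb T^n}(a^{(m)}_\theta)^*\alpha^{(m)}. \tag{2}$$

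The map $a^{(j)}$ has $N_j=2^j(2n+1)$ coordinates. By Lemma 2, it has a presentation of size $3^j(O(n)+d)$ and degree $4+j$. Hence one moderate number $B$ serves for every use of Lemmas 1 and 3 below. It does not depend on $\lambda$.

**Step 2: the bound off an exceptional set.** Define the closed sets

$$Z_j=\{\theta:\|b^{(j)}(\theta,t)\|\ge\lambda\text{ for some }t\},\qquad Z=Z_1\cup\dots\cup Z_m .$$

If $\theta\notin Z_1\cup\dots\cup Z_j$, then $a^{(j)}_\theta$ maps into $[-1,1]^{N_j}$.

For an $n$-form $\omega=\sum_J\omega_J\,dz_J$ on $\mathbb R^N$, put

$$[\omega]_r=\sum_J\max_{|\beta|\le r}\ \sup_{[-1,1]^N}|\partial^\beta\omega_J| .$$

The form $\alpha^{(0)}$ has at most $2^n$ terms. Each coefficient is $z_0$ times a product of $n$ fixed smooth functions of separate variables. So $[\alpha^{(0)}]_m$ is moderate. Each term of $\omega$ produces at most $N^2$ terms of $\omega^+$, with coefficients of the form $\pm w_l\,\partial_{z_{l'}}\omega_J$. Hence $[\omega^+]_{r-1}\le N^2[\omega]_r$, and $[\alpha^{(m)}]_0$ is moderate.

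Let $\theta\notin Z$, and let $J$ be a set of $n$ coordinates. The corresponding part of $a^{(m)}_\theta$ maps $\mathbb T^n$ into $[-1,1]^n$. By Lemma 1, each value has at most $B$ preimages with nonzero Jacobian, since such preimages are isolated. By the area formula, the absolute Jacobian has integral at most $2^nB$. So (2) gives

$$|\partial_{\theta_{i_m}}\cdots\partial_{\theta_{i_1}}V(\theta)|\le A\lambda^m\qquad(\theta\notin Z), \tag{3}$$

where $A=\max(1,2^nB[\alpha^{(m)}]_0)$ is moderate.

**Step 3: the exceptional set has a small neighborhood.** Let $\Delta'$ be the closed cube of side 3 concentric with $\Delta$, and put $W_0=Z\cap\Delta'$. Lemma 3 bounds the length of $Z_j\setminus(Z_1\cup\dots\cup Z_{j-1})$ on each line in direction $i_j$. By Fubini's theorem,

$$|W_0|\le3^{d-1}\cdot4mN_mB/\lambda .$$

Thicken one coordinate at a time, by setting $W_l=W_{l-1}+[-1/\lambda,1/\lambda]\,\mathbf e_l$ for $l=1,\dots,d$. All these sets lie in a cube of side 5.

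The intersection of $W_{l-1}$ with a line parallel to $\mathbf e_l$ is a union of $m$ sets, one for each $Z_j$. Each is a continuous image of a set covered by Lemma 1 with $g=O(d)$. The extra variables are the shifts, and one slack variable for each inequality, since $x\ge0$ is equivalent to $\exists w\,(x=w^2)$. So the intersection consists of at most $mB$ intervals or points. It follows that

$$|W_l|\le|W_{l-1}|+5^{d-1}\cdot2mB/\lambda .$$

Let $W$ be the union of the sets $W_d$ over all $d^m$ choices of indices. Then $|W|\le K_0/\lambda$ for a moderate $K_0\ge1$.

**Step 4: conclusion.** If $\theta\in\Delta\setminus W$, then (3) holds for every choice of indices throughout the cube of radius $1/\lambda$ about $\theta$. On this cube, the remainder of the Taylor polynomial of degree $m-1$ is at most $d^mA(\lambda|h|)^m$. So $\theta$ is $(m,dA\lambda)$-regular.

Put $K=dAK_0$. We have shown that, for $\lambda'\ge dA$, the points of $\Delta$ that are not $(m,\lambda')$-regular have outer measure at most $K/\lambda'$. For $\lambda'<dA$ this is trivial, since $K/\lambda'>1$. ∎

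### 3.4 Removing the bound on the running time

*Proof of Theorem 1.* The statement is local, so we may assume that $\mathbb E_\theta|R|^p$ is bounded on $U$. Put

$$\delta=1-1/p,\qquad m=\lceil3(k+2)/\delta\rceil .$$

**Step 1: truncations are sums of circuit integrals.** For a constant $C>1$, to be chosen, define

$$V_n(\theta)=\mathbb E_\theta[\operatorname{clip}(C^{-n}R)\,\mathbf 1_{T\le n}],\qquad\tau_n(\theta)=\mathbb P_\theta(T>n).$$

Evaluate the program with names in place of real numbers. Only a conditional inspects a real number, so the sequence of test outcomes determines all reduction steps. The outcome sequences of runs with $T\le n$ form a prefix-free set of binary words of length at most $n$. There are at most $2^n$ of them.

Each such word determines a list of at most $n$ samples, which we pad to length $n$ with unused ones. It also determines a straight-line program that computes the tested quantities and $R$. This program has $O(n)$ gates, and at most $\sqrt n$ of them are $\exp$ or $\log$, by the definition of $T$.

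Multiply $C^{-n}R$ by the indicators of the test outcomes and of the supports of the samples, and then apply clip. This expresses the word's contribution to $V_n$ as a circuit integral of size $n$. The same construction, with 1 in place of $C^{-n}R$, applies to $1-\tau_n$.

By Proposition 2 and closure under sums,

$$V_n,\ \tau_n\in\mathcal G_m(c\,C_1^{\,n}),$$

where $C_1\ge1$ depends only on $m$. In particular, $C_1$ does not depend on $C$, which enters the circuits only through the real constant $C^{-n}$. We may therefore set

$$L=2C_1,\qquad C=L^m,\qquad r_n=L^{-3n}.$$

**Step 2: polynomial approximation.** By the Borel–Cantelli lemma, almost every $\theta$ is $(m,L^n)$-regular for both $V_n$ and $\tau_n$, for all large $n$. Note that $(L^nr_n)^m=C^{-2n}$. So at such a point there are polynomials $Q_n,S_n$ of degree less than $m$ with

$$|V_n(\theta+h)-Q_n(h)|\le C^{-2n},\qquad|\tau_n(\theta+h)-S_n(h)|\le C^{-2n}\qquad(|h|\le r_n). \tag{4}$$

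The set in the theorem is the union over $j\in\mathbb N$ of the Borel sets

$$A_j=\{\theta\in U:\tau_n(\theta)\le jC^{-n}\text{ for all }n\}.$$

By the Lebesgue density theorem, it suffices to treat a density point $\theta\in A_j$ at which (4) holds for all large $n$. From now on $n$ is large, and the constants implicit in $\lesssim$ are independent of $n$ and $h$.

**Step 3: the tail bound spreads to nearby parameters.** On at least half of the cube $|h|\le r_n$ we have $\theta+h\in A_j$, and hence $|S_n(h)|\lesssim C^{-n}$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial of degree less than $m$, it bounds the supremum of its absolute value on a cube by $c(m,d)$ times the supremum on any measurable subset of at least half the volume. Thus $|S_n|\lesssim C^{-n}$ on the whole cube. By (4), $\tau_n(\theta+h)\lesssim C^{-n}$ there as well.

Hölder's inequality now gives

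$$\mathbb E_{\theta+h}[\,|R|\,\mathbf 1_{T>n}]\lesssim C^{-\delta n}=r_n^{\delta m/3}\le r_n^{k+2}\qquad(|h|\le r_n). \tag{5}$$

The error due to clipping is at most

$$\mathbb E_{\theta+h}[\,|R|\,\mathbf 1_{|R|>C^n}]\lesssim C^{-(p-1)n}\le C^{-\delta n}.$$

Put $P_n=C^nQ_n$. The last two estimates and (4) give

$$|F(\theta+h)-P_n(h)|\lesssim r_n^{k+2}\qquad(|h|\le r_n). \tag{6}$$

**Step 4: the polynomials converge.** This is the usual argument of Campanato (1964). Write $P_n(h)=\sum_\beta p_{n,\beta}h^\beta$. By (6), $|P_{n+1}-P_n|\lesssim r_n^{k+2}$ on the cube of radius $r_{n+1}=L^{-3}r_n$. Rescaling this cube and using the equivalence of norms on polynomials of degree less than $m$, we get

$$|p_{n+1,\beta}-p_{n,\beta}|\lesssim r_n^{k+2-|\beta|},$$

where $|\beta|$ is the total degree.

For $|\beta|\le k+1$, the coefficients therefore converge to limits $p_\beta$, with $|p_{n,\beta}-p_\beta|\lesssim r_n^{k+2-|\beta|}$. For $|\beta|\ge k+2$, summation gives $|p_{n,\beta}|\lesssim n\,r_n^{k+2-|\beta|}$. If $r_{n+1}<|h|\le r_n$, then (6) yields

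$$\Big|F(\theta+h)-\sum_{|\beta|\le k+1}p_\beta h^\beta\Big|\lesssim n\,r_n^{k+2}\lesssim|h|^{k+1}.$$

Taking $h=0$ in (6) gives $p_0=F(\theta)$. Dropping the terms of degree $k+1$ proves the expansion.

Finally, suppose $R$ is bounded. For large $n$, clipping has no effect, so $C^nV_n=\mathbb E[R\,\mathbf 1_{T\le n}]$. Since $\theta$ is regular and $m\ge2$, this function is differentiable at $\theta$, and its gradient is the linear part of $P_n$. These linear parts converge to $\nabla F(\theta)$. ∎

## 4 Applications to Probabilistic Programming

**Unbiased gradients.** AD applied to a single run misses the effect of moving a branch boundary. For instance, it returns 0 for $\mathbf 1_{u<\theta}$ with $u$ uniform, although the expectation has derivative 1 on $(0,1)$. Theorem 1 supplies convergence rates for finite differences, which allows their bias to be removed without locating any boundary.

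**Theorem 2.** For every $q\in(1,2)$ there are a constant $C_q$ and a transformation $e\mapsto\operatorname{grad}_q(e)$, from programs of Section 2.1 to score-free terms of type $\mathbb R^d$, with these properties.

1. The term $\operatorname{grad}_q(e)$ has finite expected running time at every $\theta$.
2. Suppose $\mathbb E_\theta R^2$ is locally bounded on $\mathbb R^d$. At almost every $\theta$ with $\mathbb P_\theta(T>n)=O(C_q^{-n})$, the output of $\operatorname{grad}_q(e)$ has mean $\nabla F(\theta)$ and a finite $q$-th moment.

The same holds for $q=2$ if item 1 is weakened to almost-sure termination.

Appendix A.2 gives the construction and the proof. The transformation needs none of the constants implicit in the hypotheses.

**Event-driven simulation.** Consider a simulator on the time interval $[0,1]$ with a finite-dimensional state. It draws each waiting time as a standard exponential sample divided by a rate in $(0,\kappa]$. The initial state, the rate, the update at each event and a bounded final payoff are computed by loop-free code without $\exp$, $\log$ or $\mathbf{score}$. This code may sample, and may branch on the state and on $\theta$ in any way.

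The number of events is stochastically dominated by a Poisson variable of mean $\kappa$, and each event has bounded cost. So the tail of $T$ is lighter than every exponential. By Theorem 1, the expected payoff has expansions of *all* orders at almost every $\theta$. By Theorem 2, its gradient has an unbiased estimator almost everywhere. This covers threshold policies whose sample paths change discontinuously with $\theta$.

**Posterior expectations and variational objectives.** A posterior expectation is the quotient of two program expectations, the denominator being the expected weight. Where both have expansions of order $k$ and the denominator is positive, the quotient has one too.

A variational objective is the expectation of a program that samples from a guide and returns a log density ratio. It is covered whenever this program satisfies the moment and tail conditions. The quadratic charge for $\exp$ and $\log$ can often be avoided. If each density factor has the form $g\,e^{g'}$ with $g>0$ and $g'$ computed arithmetically, the program can accumulate $\prod g$ and $\sum g'$ separately, and call $\log$ or $\exp$ once at the end.

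**Future work.** Our constants are large, so the most direct applications are to superexponential tails. A loop that stops with a fixed, moderate probability will usually not satisfy the hypothesis, and Proposition 1 shows that some such loops must be excluded. We have not determined the best base, or whether the quadratic charge for $\exp$ and $\log$ is necessary. Theorem 2 is an existence result with large constants. It does not give finite variance and finite expected running time together, and we leave that question open.

## A Appendix

### A.1 Proof of Proposition 1

We first recall a classical fact about lacunary series (compare Hardy, 1916). At no point $t$ does

$$G_k(t)=\sum_{j\ge0}2^{-kj}\cos(2^jt)$$

satisfy $G_k(t+h)=P(h)+o(|h|^k)$ with $\deg P\le k$.

To prove it, take a Schwartz function $\varphi$ whose Fourier transform is supported in $(1/2,2)$ and equals 1 at 1. Then

$$\Big|\int G_k(t+2^{-j}x)\,\varphi(x)\,dx\Big|=\tfrac12\,2^{-kj}.$$

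All moments of $\varphi$ vanish. If $P$ existed, we could subtract it inside the integral, and dominated convergence would make the integral $o(2^{-kj})$. This is a contradiction.

Now put $x_0=\theta$ and $x_{j+1}=2x_j^2-1$. If $\theta=\cos t$, then $x_j=\cos(2^jt)$. A derivative or an expansion of $F$ at $\cos t$ would give one of $F\circ\cos$ at $t$.

1. At stage $j\ge0$, return $x_j$ with probability $1-2^{-k}$, and otherwise continue. A stage takes at most $c$ steps, with $c$ independent of $k$. So the tail is $O(b^{-kn})$ with $b=2^{1/c}$. Moreover, $F(\cos t)=(1-2^{-k})G_k(t)$.

2. Enter stage $j\ge1$ with conditional probability $1/j$, and otherwise return an accumulator, initially 0. Stage $j$ adds $2^{-j}j!\,x_j$ to the accumulator, updating the coefficient in a bounded number of steps. It is reached with probability $1/j!$. Hence $\mathbb E_\theta|R|\le1$ and $F(\cos t)=G_1(t)-\cos t$.

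3. Let $g(\theta,u)=x_j$ when $2^{-j-1}<u\le2^{-j}$ for some $j\ge0$, and let $g=0$ otherwise. Each $x_j$ is a polynomial in $\theta$, so $g$ is PAP. Calling $g$ once on a uniform sample gives $F(\cos t)=G_1(t)/2$.

4. Enter stage $j\ge1$ with conditional probability $1/j$. In that stage, append a fair random bit to a binary fraction $X$. On stopping, return $\mathbf 1_{\theta>X}$. Every dyadic rational in $(0,1)$ is an atom of $X$, so $F$ jumps at each of them. ∎

### A.2 Proof of Theorem 2

It suffices to estimate one partial derivative $\partial_iF$. For $q<2$, choose an integer $k\ge1$ with $q<(2k+3)/(k+3)$, and let $C_q=C(2,k)$. Choose $\gamma_0,\dots,\gamma_k$ such that $\sum_l\gamma_lP(l)=P'(0)$ for every univariate polynomial $P$ of degree at most $k$.

**Construction.** A standard state-passing translation makes the weight and the cost of a run explicit, and aborts the run when its cost exceeds a budget $j$. It gives a score-free sampler of $R\,\mathbf 1_{T\le j}$ that runs in $O(j)$ steps.

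For $j\ge1$, let $\bar R_{j,l}$ be the mean of $4^{(k+1)j}$ independent calls to this sampler at the parameter $\theta+l2^{-j}\mathbf e_i$. Put

$$Y_0=0,\qquad Y_j=2^j\sum_{l=0}^k\gamma_l\,\bar R_{j,l}.$$

The estimator draws $J\ge1$ from the geometric distribution $\pi_j\propto2^{-(2k+3)j}$, and returns

$$Y=(Y_J-Y_{J-1})/\pi_J .$$

**Running time.** The expected number of steps is at most a constant times $\sum_j\pi_j\,j\,4^{(k+1)j}$. This sum is finite and does not involve $\theta$.

**Mean and moments.** Let $\theta$ be one of the points treated in the proof of Theorem 1, with $p=2$. For large $j$, let $n$ be the largest integer with $r_n\ge k2^{-j}$. Then $n\le j$ and $r_n\lesssim2^{-j}$. By (5), the budget changes the mean of each $\bar R_{j,l}$ by $O(2^{-(k+2)j})$. The expansion of order $k$ therefore gives

$$\mathbb EY_j=\partial_iF(\theta)+O(2^{-kj}).$$

The second-moment bound gives $\operatorname{Var}Y_j\lesssim4^j\cdot4^{-(k+1)j}=4^{-kj}$. So $Y_j\to\partial_iF(\theta)$ in $L^2$, and $\|Y_j-Y_{j-1}\|_{L^2}\lesssim2^{-kj}$. Consequently,

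$$\mathbb E|Y|^q=\sum_j\pi_j^{1-q}\,\mathbb E|Y_j-Y_{j-1}|^q\lesssim\sum_j2^{((2k+3)(q-1)-kq)j}<\infty$$

by the choice of $k$. In particular, $Y$ is integrable, and

$$\mathbb EY=\sum_{j\ge1}(\mathbb EY_j-\mathbb EY_{j-1})=\partial_iF(\theta).$$

For $q=2$, take $k=1$ and $\pi_j=2^{-j}$. The estimator halts almost surely and has the same mean, and $\mathbb EY^2\lesssim\sum_j2^j4^{-j}<\infty$. ∎
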